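# Does it matter who herds? Cooperation on the square lattice under weak tie-breaking

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Prisoner's Dilemma with social herding of Schweitzer, Mavrodiev and Tessone on the infinite square lattice. Agent $x$ herds with probability $\zeta_x$ and otherwise defects. Herding means copying a random neighbor, except that a tie is resolved toward cooperation with probability $1/2+\varepsilon$. In the mean-field limit only the average of the $\zeta_x$ matters, so a uniform population is equivalent to a mixture of pure herders and pure strategists. We prove that on the lattice this equivalence fails by an unbounded factor as $\varepsilon\to0$. For independent, identically distributed $\zeta_x$ we determine the limiting long-run fraction of cooperators and the asymptotically sharp extinction threshold, uniformly over all distributions. The uniform population tolerates a share of strategic decisions asymptotic to $\Gamma\varepsilon/\log(1/\varepsilon)$, and the mixture tolerates $\Gamma\varepsilon/\pi$, with the same constant $\Gamma$. Well between these values the first population loses all cooperation, while the second cooperates almost fully.

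*Keywords: Prisoner's Dilemma, social herding, nonlinear voter model, quenched disorder*

## 1 Introduction

Imitation can sustain cooperation even when every agent who compares payoffs defects. In the model of Schweitzer, Mavrodiev and Tessone [1], each agent has a level of social herding $\zeta_x$, and cooperation is helped only by the way ties are broken. That paper takes all levels equal to $\zeta$. Its conclusions then identify this population with one in which a fraction $\zeta$ always herds and the rest always act strategically. This step turns a critical level of herding into a critical number of informed agents.

We ask whether the identification holds on the lattice and, more generally, which feature of the distribution of the $\zeta_x$ decides the outcome. Related work falls into three groups:

- *Fixed versus changing preferences.* Conditions for their equivalence are known for mean-field binary-choice models [2], and networks have been treated by pair approximation [3].
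- *Voter models with inhomogeneities.* The linear model with zealots is analyzed in [4], and quenched preferences are studied by methods of statistical physics in [5].
- *Perturbations of the voter model.* There is a rigorous theory for translation-invariant rates in dimensions three and higher [6] and in the plane [7, 8]. The closest result is that of Durrett, Liggett and Zhang [9]. They found the sharp, logarithmically corrected threshold of a planar contact process with fast voting and a constant death rate.

Our contribution is the disordered case. For weak tie-breaking and independent levels with any common distribution, the outcome is governed by the average of one explicit concave function of $1-\zeta_x$. Concentrating the strategic decisions in a few agents therefore makes them much less harmful. The reason is that planar random walk is recurrent. A permanent defector is soon surrounded by copies of its own choice, so most of its strategic decisions agree with what imitation would have produced anyway.

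Several ideas in the proof are borrowed. The passage from a reaction-diffusion equation to a block construction follows [6, 9], and the short-time comparison with the voter model follows [8]. The concave function is a planar version of the effective rate of a partially absorbing trap [10], and the averaging of many small traps is classical [11, 12]. The multiscale treatment of rare regions follows the strategy of Klein [13]. Two estimates let us combine these ideas. One is a reaction-diffusion approximation that is uniform over all environments. The other bounds the cost of clearing a rare region in terms of $\varepsilon$ times its area.

## 2 Basic Model

### 2.1 Individual levels of herding

Agent $x\in\mathbb Z^2$ has strategy $\theta_t(x)\in\{0,1\}$, where $1$ means cooperation. Let $k_x$ be the number of cooperators among its four neighbors, and put $\delta_x=1-\zeta_x$. We call $(\delta_x)$ the *environment*. A defector switches at rate $\zeta_xh(k_x)$ and a cooperator at rate $1-\zeta_xh(k_x)$, where

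$$h(k)=\frac k4+\varepsilon\,\mathbf 1_{\{k=2\}},\qquad 0<\varepsilon\le\frac14 .\tag{1}$$

In the notation of [1], $\alpha_1=1/4$ and $\alpha_2=1/2+\varepsilon$. The table of rates in [1] treats the two strategies symmetrically in a tie. The mean-field equation of its Sect. 4.2 and its conclusions break the tie toward cooperation. We use the second reading throughout.

Unless stated otherwise, the $\delta_x$ are independent with a common law $\mu$ on $[0,1]$, which may depend on $\varepsilon$. Agents initially cooperate with probability $f(0)$, independently of each other and of the environment. We write $\mathbb P$ and $\langle\cdot\rangle$ for the environment, and $\mathbf P$ and $\mathbf E$ for the dynamics. The fraction of cooperators is $f(t)=\langle\mathbf E\,\theta_t(0)\rangle$.

If neighbors were redrawn at every update, we would obtain the mean-field equation of [1],

$$\dot f=\langle\zeta\rangle\,[f+6\varepsilon f^2(1-f)^2]-f,\tag{2}$$

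which depends on $\mu$ only through its mean.

### 2.2 Constructing the dynamics

In the *genealogical construction*, each agent has a Poisson clock of rate one. Each ring at $x$ selects a uniform neighbor. Independently, the ring is *strategic* with probability $\delta_x$ and *marked* with probability $2\varepsilon$. At a strategic ring the agent defects. At any other ring it copies the selected neighbor, unless the ring is marked and $k_x=2$, in which case it cooperates.

Following selected neighbors backward in time gives coalescing simple random walks of rate one. The *exploration* of an agent does the same, but follows all four neighbors at marked rings. Given the rings, the agent's strategy is determined by the initial strategies at the sites reached. It is $0$ if these are all $0$.

In the *ordered construction*, each agent has an up clock and a down clock of rate one, whose rings carry uniform labels $w\in[0,1]$. An up ring sets the strategy to $1$ if $w\le\zeta_xh(k_x)$. A down ring sets it to $0$ if $w>\zeta_xh(k_x)$. Since $h$ is nondecreasing, the process is increasing in the initial state, in frozen boundary values, in the $\zeta_x$ and in the set of up rings. It is decreasing in the set of down rings. In particular, if $f(0)=1$ then $f(t)$ decreases to a limit $f_\infty$.

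### 2.3 Random walks and ties

Let $\bar g(x)$ be the average of a function $g$ over the neighbors of $x$. Let $P_t$, with kernel $p_t$, be the semigroup of the walk. Let $Q_t$, with kernel $q_t\le p_t$, be that of the walk killed at strategic rings. Its generator is $Gg=\zeta\bar g-g$. We use the local limit theorem and the standard bounds

$$p_t(x,y)\le \frac Ct,\qquad \sum_z|p_t(x,z)-p_t(y,z)|\le \frac{C|x-y|}{\sqrt t}.\tag{3}$$

A walk from $z\ne0$ avoids the origin until time $t$ with probability asymptotic to $\pi a(z)/\log t$. Here $a$ is the potential kernel, with $a(1,0)=1$, $a(1,1)=4/\pi$ and $a(2,0)=4-8/\pi$ [14].

We also use [8, Proposition 1.6], which extends [7, Proposition 1.3]. Fix a partition of a finite set into $n\ge2$ parts. Coalescing walks from that set induce exactly this partition at time $t$ with probability asymptotic to $K(\log t)^{-\binom n2}$, for some $0<K<\infty$.

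Start the walks from the four neighbors of a site. Let $N_t$ be the number of clusters, and let $A_t$ be the event that there are two clusters of two walks each. Then

$$\mathbf P(N_t\ge3)=O(\log^{-3}t),\qquad \Gamma:=\lim_{t\to\infty}2\,\mathbf P(A_t)\log t\in(0,\infty).\tag{4}$$

In fact $16(\pi-3)\le\Gamma\le4\pi$. To see this, let $I$ and $I'$ count the opposite and the non-opposite pairs of neighbors that have not coalesced. Then $\mathbf EI\sim(8\pi-16)/\log t$ and $\mathbf EI'\sim16/\log t$. When $N_t\le2$ we have $2I-I'\le2\cdot\mathbf 1_{A_t}\le(I+I')/2$. Taking expectations gives both bounds.

## 3 Results

Put

$$\lambda=\log\frac1\varepsilon,\qquad T=\frac\lambda\varepsilon,\qquad \varphi(d)=\frac{\pi d}{\pi+\lambda d},\qquad \kappa=T\,\langle\varphi(\delta_0)\rangle .\tag{5}$$

The number $\kappa$ measures the effective pressure toward defection.

**Theorem 1.** *For every $\eta\in(0,1)$ there are $\varepsilon_0>0$ and $t_1<\infty$ such that the following holds for all $\varepsilon<\varepsilon_0$, every law $\mu$ and every $f(0)\ge\eta$.*

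*(a) For all $t\ge t_1T$,*
$$\big|f(t)-\max\{0,\,1-\kappa/\Gamma\}\big|\le\eta .$$

*(b) If $\kappa\ge\Gamma+\eta$, then $f(t)\to0$ as $t\to\infty$.*

In the *uniform population*, $\delta_x=\delta$ for all $x$. In the *two-class population*, $\delta_x=1$ with probability $\delta$ and $\delta_x=0$ otherwise. Both make a share $\delta$ of their decisions strategically. For each, let $\delta_c=\sup\{\delta:f_\infty>0\}$.

**Corollary.** *As $\varepsilon\to0$,*
$$\delta_c^{\rm uniform}\sim\frac{\Gamma\varepsilon}{\log(1/\varepsilon)},\qquad \delta_c^{\rm two\text{-}class}\sim\frac{\Gamma\varepsilon}{\pi}.$$
*If $\varepsilon/\lambda\ll\delta\ll\varepsilon$, then eventually $f_\infty=0$ in the uniform population, while $f_\infty\to1$ in the two-class population. Among all laws with a given mean, the uniform population minimizes $f_\infty$ and the two-class population maximizes it, up to $o(1)$.*

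*Proof.* In the two cases $\kappa=T\varphi(\delta)$ and $\kappa=T\delta\varphi(1)\sim\pi\delta/\varepsilon$. By concavity of $\varphi$, every law with mean $\delta$ has $\kappa$ between these values. Apply Theorem 1. ∎

The proof of Theorem 1 rests on a result that needs no assumption on the environment. Put $\tau=T/\lambda^4$, so that $\varepsilon\tau=\lambda^{-3}$.

**Theorem 2.** *Fix $t_0<\infty$. For any environment and any initial state $\theta_0$, let $u$ be the $[0,1]$-valued solution of*
$$\partial_tu=Gu+\frac\Gamma T\,u(1-u),\qquad u_0=Q_\tau\theta_0 .\tag{6}$$
*Then $\mathbf E|Q_\tau\theta_t(x)-u_t(x)|\to0$ as $\varepsilon\to0$, uniformly in the environment, in $\theta_0$, in $x$ and in $t\le t_0T$.*

## 4 Analytical investigations

All limits below are taken as $\varepsilon\to0$. They are uniform in sites, initial states, environments or laws, and times up to a fixed multiple $t_0T$. Constants $c,C$ may depend on fixed parameters such as $t_0$, $\eta$ and $\gamma$.

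### 4.1 Counting ties

Let $\chi_t(x)$ be the indicator that $k_x=2$ at time $t$. Let $b_t=1-Q_t1$ be the probability of being killed by time $t$. The first lemma controls the errors caused by strategic rings.

**Lemma 1.** *For every environment and $s\ge1$, we have $\int_0^\infty Q_t(\delta+b_s+\bar b_s)\,dt\le5s$.*

*Proof.* Since $G1=-\delta$, the first term contributes at most $1$. Since $Q_tb_s=Q_t1-Q_{t+s}1$, the second contributes at most $s$. Finally, $\bar b_s\le\delta+\zeta\bar b_s=\delta+b_s+Gb_s$, and $\int_0^rQ_tGb_s\,dt=Q_rb_s-b_s\le1$. The total is at most $2s+3$. ∎

**Lemma 2.** *The following hold in every environment.*

*(i) For deterministic $\theta_0$ and $v=Q_\tau\theta_0$,*
$$\Big|\mathbf E\chi_\tau-\frac\Gamma\lambda\,v(1-v)\Big|\le o(1/\lambda)+C(b_\tau+\bar b_\tau).$$

*(ii) If $\theta_0$ is independent of the clocks and $\sup_y\mathbf E\theta_0(y)\le M$, then*
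$$\mathbf E\chi_\tau\le M\Big(\frac{\Gamma+o(1)}\lambda+C\bar b_\tau\Big).$$

*(iii) For $s\ge\sigma:=\sqrt\tau$, the expected switching rate $r_s$ at time $s$ satisfies $r_s\le C(1/\lambda+\delta+b_\sigma+\bar b_\sigma)$.*

*Proof.* (i) Follow the walks from the neighbors of $x$ backward from time $\tau$. They meet a marked ring with probability at most $8\varepsilon\tau=o(1/\lambda)$, and a strategic ring with probability at most $4\bar b_\tau(x)$. Suppose that neither happens and that $N_\tau\le2$. Then there is a tie exactly when $A_\tau$ occurs and the two ancestors have different strategies.

Put $\tau'=\tau/\lambda^4$. By (4), both $A_\tau$ and $A_{\tau'}$ have probability $(\Gamma+o(1))/(2\lambda)$. Moreover $A_\tau\setminus A_{\tau'}\subset\{N_{\tau'}\ge3\}$. Their symmetric difference therefore has probability $o(1/\lambda)$. At this cost we may replace $A_\tau$ by $A_{\tau'}$ and let the two clusters move independently after time $\tau'$.

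Except with probability $O(\lambda^{-2})$, all walks are within distance $\lambda\sqrt{\tau'}=\sqrt\tau/\lambda$ of $x$ at time $\tau'$. By (3), each independent continuation then ends with a law within $o(1)$ of $p_\tau(x,\cdot)$ in total variation. The two strategies thus differ with conditional probability $2w(1-w)+o(1)$, where $w=P_\tau\theta_0(x)$. Finally, $0\le w-v(x)\le b_\tau(x)$.

(ii) Let $\mathcal D$ be the set reached at time $0$ by the explorations of the four neighbors. Given the rings, a tie has probability at most $M|\mathcal D|$.

If no marked ring is met, then $|\mathcal D|=N_\tau$, and a tie requires $A_\tau$, or $N_\tau\ge3$, or a strategic ring. These cases contribute at most $M[2\mathbf P(A_\tau)+4\mathbf P(N_\tau\ge3)+16\bar b_\tau(x)]$. In general, $|\mathcal D|$ is dominated by a branching process in which each particle splits into four at rate $2\varepsilon$. The case of a marked ring therefore contributes at most $CM\varepsilon\tau$.

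(iii) The rate at $x$ is at most $1$, and at most $\delta_x$ if $x$ agrees with all its neighbors. A neighbor $y$ agrees with $x$ if their walks coalesce within time $\sigma$ and meet no marked or strategic ring. This fails with probability at most $C/\lambda+4\varepsilon\sigma+b_\sigma(x)+b_\sigma(y)$. ∎

*Proof of Theorem 2.* The drift of $\theta_t$ is $G\theta_t+\varepsilon\zeta\chi_t$. Hence $v_t=Q_\tau\theta_t$ satisfies

$$v_t=Q_tv_0+\varepsilon\int_0^tQ_{t+\tau-s}(\zeta\chi_s)\,ds+\int_0^tQ_{t+\tau-s}\,d\mathcal M_s,\tag{7}$$

where the $\mathcal M(y)$ are orthogonal martingales whose variances grow at rates $r_s(y)$. By (3) and Lemmas 1 and 2(iii), the last term has variance

$$\int_0^t\sum_yq_{t+\tau-s}(x,y)^2\,r_s(y)\,ds\le\int_0^t\frac{C\,Q_{t+\tau-s}r_s(x)}{t+\tau-s}\,ds\le\frac{C\sigma}\tau+\frac C\lambda\log\frac{t+\tau}\tau=o(1).$$

In the middle term of (7), the times $s\le\tau$ contribute at most $\varepsilon\tau$. For $s>\tau$, replace $\chi_s$ by its conditional expectation given the history up to $s-\tau$. The resulting changes in the integrand are bounded by one, have mean zero, and are uncorrelated at times more than $\tau$ apart. The total change has second moment at most $2\varepsilon^2\tau t=O(\lambda^{-2})$.

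By Lemma 2(i), $\zeta$ times this conditional expectation equals

$$\frac\Gamma\lambda\,v_{s-\tau}(1-v_{s-\tau})+o(1/\lambda)+O(\delta+b_\tau+\bar b_\tau).$$

By Lemma 1, the two errors contribute $o(1)+O(\varepsilon\tau)$ to (7). Shifting $s$ by $\tau$ gives

$$v_t=Q_tv_0+\frac\Gamma T\int_0^tQ_{t-s}[v_s(1-v_s)]\,ds+o(1),$$

with the error measured in $L^1(\mathbf P)$. The function $u$ solves the same equation without error. Gronwall's inequality for $\sup_x\mathbf E|v_t(x)-u_t(x)|$ completes the proof. ∎

### 4.2 Calculating the effective pressure

From now on we assume $\kappa\le2\Gamma$. This loses nothing in Theorem 1, because scaling down all $\delta_x$ lowers $\kappa$ continuously and increases $f(t)$. Since $d\le C\lambda\varphi(d)$, we then have $\langle\delta_0\rangle\le C\varepsilon$.

Let $V_t(z)$ count the jumps of a walk $X$ out of $z$ up to time $t$. Then

$$Q_tg(x)=\mathbf E_x\Big[g(X_t)\prod_z(1-\delta_z)^{V_t(z)}\Big].\tag{8}$$

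Define $Y_t(d)=\sum_z[1-(1-d)^{V_t(z)}]$. For $d=1$, the next lemma is the weak law for the range of the walk [12].

**Lemma 3.** *Uniformly in $d\in(0,1]$, we have $\mathbf E|Y_t(d)-t\varphi(d)|=o(T\varphi(d))$.*

*Proof.* Give each jump the weight $d(1-d)^j$, where $j$ is the number of later jumps out of the same site. These weights sum to $Y_t(d)$. Hence

$$\mathbf EY_t(d)=d\int_0^t\rho(s)\,ds,\qquad \rho(s)=\mathbf E_{(1,0)}(1-d)^{V_s(0)}.$$

Let $S$ be an independent exponential time with mean $s$. Then $V_S(0)$ is geometric: $\mathbf P(V_S(0)\ge j)=r^j$, with $1-r\sim\pi/\log s$. So, uniformly in $d$,

$$\hat\rho(s):=\mathbf E\rho(S)=\frac{1-r}{1-r+rd}\sim\frac\pi{\pi+d\log s}.$$

Since $\rho$ decreases,

$$\hat\rho(s\lambda^2)-\lambda^{-2}\le\rho(s)\le\frac{\hat\rho(s/\lambda)}{1-e^{-\lambda}}.$$

As $\varphi(d)/d\ge c/\lambda$, this gives $\rho(s)\sim\varphi(d)/d$ for $\tau/\lambda^2\le s\le t_0T$. Consequently $\mathbf EY_t(d)\sim t\varphi(d)$ for $\tau\le t\le t_0T$.

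For $t=n\tau$, cutting the path into $n$ pieces shows that $Y_t(d)\le Y'$, a sum of $n$ independent copies of $Y_\tau(d)$. The two means differ by $o(T\varphi(d))$. Also $Y_\tau(d)$ is at most $d$ times the number of jumps, so

$$\operatorname{Var}Y'\le2nd^2\tau^2\le CT^2\varphi(d)^2/\lambda^2 .$$

This proves the claim for multiples of $\tau$. Monotonicity in $t$ gives the rest. ∎

**Lemma 4.** *Fix $\gamma,\gamma'>0$. Uniformly over deterministic $g:\mathbb Z^2\to[0,1]$:*

*(i) $\langle Q_tg(x)\rangle=e^{-\kappa t/T}P_tg(x)+o(1)$.*

*(ii) $\mathbb P\big(|P_{\gamma T}Q_tg(x)-e^{-\kappa t/T}P_{t+\gamma T}g(x)|>\gamma'\big)\le2e^{-c\lambda}$ for small $\varepsilon$.*

*(iii) $\big\langle\sum_y|q_t(x,y)-e^{-\kappa t/T}p_t(x,y)|\big\rangle\to0$.*

*Proof.* (i) Averaging (8) replaces the product by $\prod_z(1-y_z)$, where $y_z=\langle1-(1-\delta_0)^{V_t(z)}\rangle$. Integrating Lemma 3 against $\mu$ gives $\mathbf E|\sum_zy_z-\kappa t/T|\to0$. Further, $y_z\le C\varepsilon V_t(z)$, and $\mathbf E\sum_zV_t(z)^2\le CT\lambda$ by (3). Hence $\mathbf E\sum_zy_z^2\to0$. Now use $|\prod(1-y_z)-e^{-\sum y_z}|\le\sum y_z^2$.

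(ii) Let $F=P_{\gamma T}Q_tg(x)$. By (8), raising $\delta_z$ from $0$ to $d$ lowers $F$ by at most

$$c_z(d)=\sum_wp_{\gamma T}(x,w)\,\mathbf E_w\big[1-(1-d)^{V_t(z)}\big].$$

Translation invariance, (3) and Lemma 3 give

$$\sum_zc_z(d)=\mathbf EY_t(d)\le CT\varphi(d),\qquad c_z(d)\le \frac CT\,\mathbf EY_t(d)\le \frac C\lambda .$$

Reveal the $\delta_z$ one at a time. The Doob martingale of $F$ has increments bounded by $C/\lambda$. Its conditional variances sum to at most $\sum_z\langle c_z(\delta_z)^2\rangle\le C/\lambda$.

For increments bounded by $B$ and variance sum at most $V$, Freedman's inequality [15] bounds the probability of a deviation $s$ by $2\exp(-s^2/(2V+2Bs/3))$. Together with (i), this proves (ii).

(iii) For $t<2\gamma T$, the expression is at most $4\kappa\gamma+o(1)$, by (i) and $q_t\le p_t$. Otherwise put $t'=t-2\gamma T$, and let $K$ be the kernel of $P_{\gamma T}Q_{t'}P_{\gamma T}$. Then $q_t\le K\le p_t$, and (i) gives $\langle\sum_y(K-q_t)(x,y)\rangle\le2\kappa\gamma+o(1)$.

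Apply (ii), with $\gamma'$ arbitrarily small, to a multiple of $p_{\gamma T}(\cdot,y)$. This yields $\langle|K(x,y)-e^{-\kappa t'/T}p_t(x,y)|\rangle=o(1/T)$, uniformly in $y$. The sum over $y$ is $o(1)$, because both kernels are bounded by $p_t$, which is tight on the scale $\sqrt T$. The total is again at most $4\kappa\gamma+o(1)$, and $\gamma$ is arbitrary. ∎

### 4.3 Competition dynamics

We now prove Theorem 1(a). Put $f_*=1-\kappa/\Gamma$, and let $U$ solve

$$\partial_tU=\bar U-U+\frac\Gamma T\,U(f_*-U),\qquad U_0=P_\tau\theta_0 .\tag{9}$$

Up to $o(1)$, the integral form of (9) is that of (6) with $Q_t$ replaced by $e^{-\kappa t/T}P_t$. Lemma 4(iii) and Gronwall's inequality therefore give

$$\langle|u_t(x)-U_t(x)|\rangle\to0.\tag{10}$$

Since Lemma 4(iii) is a bound in total variation, (10) holds even if $\theta_0$ depends on the environment.

*Upper bound.* By monotonicity we may take $f(0)=1$ and $t=t_1T$. Then $U$ is constant in space, and $U_{t_1T}\le\max\{0,f_*\}+1/(\Gamma t_1)$. Translation invariance gives

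$$f(t)=\langle\mathbf EP_\tau\theta_t(0)\rangle\le\langle\mathbf EQ_\tau\theta_t(0)\rangle+\tau\langle\delta_0\rangle .$$

Theorem 2 and (10) yield the upper bound when $t_1$ is large.

For the lower bound we may assume $f_*>\eta$. Put $\gamma=\eta/4$, $L=\lceil\sqrt T\rceil$ and $B_i=Li+\{0,\dots,L-1\}^2$. Call a block *seeded* if its fraction of cooperators is at least $\gamma$, and *full* if that fraction is at least $f_*-3\gamma$. Full blocks are seeded.

*Step 1: growth in (9).* Suppose $B_0$ is seeded. On $[-RL,RL]^2$ let

$$\psi(x)=\cos\frac{\pi x_1}{2RL}\,\cos\frac{\pi x_2}{2RL}.$$

This function vanishes on the boundary and satisfies $\bar\psi-\psi\ge-2\psi/(R^2T)$ inside. Choose the integer $R$ so that $2/(\Gamma R^2)\le\gamma/3$ and $\psi\ge1-\gamma/3$ on the nine blocks $B_i$ with $|i|_\infty\le1$.

By the local limit theorem, $U_T\ge e^{-\kappa}P_{T+\tau}\theta_0\ge a_0$ on this square, where $a_0>0$ depends only on $\eta$. Let $a$ solve

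$$a'=a\,(\Gamma f_*-2R^{-2}-\Gamma a),\qquad a(1)=a_0 .$$

Then $a(t/T)\psi$ is a subsolution of (9) for $t\ge T$. Hence there is $t_1$, depending only on $\eta$, such that $U_{sT}\ge f_*-\gamma$ on the nine blocks for all $s\ge t_1$.

*Step 2: a local event.* Given $t\ge t_1T$, write $t=nsT$ with $n$ an integer and $s\in[t_1,2t_1]$. We *confine* the process to a set $\Lambda$ by freezing defectors outside it, which amounts to setting $\delta_x=1$ there. Let $u^\Lambda$ be the corresponding solution of (6), for $\theta_0$ supported in $\Lambda$.

Inside $\Lambda$, the difference $u-u^\Lambda$ solves a linear equation with potential at most $\Gamma/T$. The Feynman–Kac formula gives

$$|u_{sT}(x)-u^\Lambda_{sT}(x)|\le e^{\Gamma s}\,\mathbf P_x(X\text{ leaves }\Lambda\text{ by time }sT+\tau).$$

Take $\Lambda=[-R'L,R'L]^2$, with $R'$ depending only on $\eta$, so that this is at most $\gamma$ on the nine blocks.

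A *trial* at $i$ runs the process confined to $Li+\Lambda$ for time $sT$, from a seeded state supported in $B_i$. It succeeds if $B_i$ and its eight neighbors end up full. Let $e_i$ be the largest failure probability over such states. It depends only on the environment in $Li+\Lambda$.

Apply Theorem 2 and (10) to a maximizing state. We have $Q_\tau\theta\le P_\tau\theta$, and the block averages of $P_\tau\theta$ and $\theta$ differ by at most $C\sqrt\tau/L=o(1)$. So, with probability tending to one, all nine block averages are at least $f_*-2\gamma-o(1)$. Thus $\langle e_i\rangle\to0$.

*Step 3: percolation.* We use the following result of [16]. Suppose that each variable in a family of Bernoulli variables is independent of the collection of all but a bounded number of the others. If every success probability is sufficiently close to one, the family dominates an independent family with any prescribed density below one.

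Fix a small $\beta>0$. The events $\{e_i\le\beta\}$ have a bounded range of dependence and probability tending to one. With probability tending to one, there is thus an infinite self-avoiding path $0=i_0,i_1,\dots$ along which $e_{i_j}\le\beta$. Fix such an environment and use the ordered construction.

Call $(j,m)$ *closed* if $B_{i_j}$ is seeded at time $(m-1)sT$ and the trial started from the cooperators in that block, with the same clocks, fails. Call $(j,1)$ closed also if the block is not seeded initially. Given the earlier levels, each pair is closed with probability at most $\beta+o(1)$ and depends on boundedly many pairs of its level. Applying [16] level by level, the open pairs dominate independent percolation with density close to one.

Consider a path of open pairs from $(0,n)$ to level $1$, with steps $(j,m)\to(j,m-1)$ or $(j+1,m-1)$. By monotonicity, such a path makes $B_0$ full at time $t$. Since oriented percolation survives with high probability at high density, the path exists with probability arbitrarily close to one, uniformly in $n$, once $\beta$ and $\varepsilon$ are small. Hence $f(t)\ge f_*-4\gamma$. ∎

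### 4.4 Extinction

The environment may contain arbitrarily large regions without strategic agents, where cooperation persists for a very long time. Part (b) therefore needs a separate argument. By monotonicity we assume $f(0)=1$ and $\kappa=\Gamma+\eta$.

**Lemma 5.** *In any environment, the process confined to a finite set $A$ has no cooperators at time $4|A|/\varepsilon$ with probability at least $\frac14e^{-5\varepsilon|A|}$.*

*Proof.* Let $\mathcal E$ count the edges joining a cooperator to a defector. While cooperators remain, $\mathcal E\ge4$. By (1), their number increases at rate at most $(1+2\varepsilon)\mathcal E/4$ and decreases at rate at least $(1-2\varepsilon)\mathcal E/4$. Its jump chain is thus dominated by a walk with upward probability $\frac12+\varepsilon$. Its holding times are dominated by exponentials of mean $2$, independent of that walk.

From $|A|$, the walk hits zero with probability $\big(\frac{1-2\varepsilon}{1+2\varepsilon}\big)^{|A|}\ge e^{-5\varepsilon|A|}$. Conditioned on doing so, it has the reversed bias and needs $|A|/(2\varepsilon)$ steps on average. Apply Markov's inequality once to the number of steps and once to the sum of the holding times. ∎

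Define scales by $S_0=\lceil\lambda^3\sqrt T\rceil$, $H_0=\varepsilon^{-3}$ and

$$m_j=\varepsilon S_j^2,\quad \ell_j=\lceil m_j^2\rceil,\quad n_j=\lceil \exp(m_j^{3/2})\rceil,\quad S_{j+1}=\ell_jS_j,\quad H_{j+1}=n_jH_j .$$

For small $\varepsilon$ we have $m_0\sim\lambda^7$, $m_j^5\le m_{j+1}\le2m_j^5$ and $H_j\ge288\,m_j/\varepsilon^2$.

Tile the lattice by *$j$-squares* of side $S_j$, nested across scales. For such a square $D$, let $D^+$ be its union with its eight neighbors. A *$j$-cell* is a set $D\times[nH_j,(n+1)H_j]$ with $n\ge1$.

In the ordered construction, start from full cooperation at time $(n-1)H_j$ and freeze cooperators outside $D^+$. The cell is *alive* if this process has a cooperator somewhere in the cell. The square $D$ is *good* if $\mathbf P(\text{alive})\le m_j^{-10}$, and *bad* otherwise. This depends only on the environment in $D^+$. We prove by induction that

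$$\mathbb P(\text{a given }j\text{-square is bad})\le m_j^{-10}.\tag{11}$$

This gives $f_\infty\le2m_j^{-10}$ for every $j$, and hence Theorem 1(b).

*The first scale.* Fix a small $\gamma>0$. We claim that, outside an event of $\mathbb P$-probability at most $C\lambda^6e^{-c\lambda}\le m_0^{-10}$,

$$Q_t1(x)\le e^{-\kappa t/T}+(2\kappa+2)\gamma\qquad\text{for all }x\in D^+,\ t\le T.\tag{12}$$

For $t\le\gamma T$ this is trivial. For $(i+1)\gamma T\le t\le(i+2)\gamma T$, use $Q_t1\le P_{\gamma T}Q_{i\gamma T}1$. By (3), the right side is determined up to $\gamma$ by its values on a grid of $O(\lambda^6)$ points. Lemma 4(ii) and a union bound give the claim.

Assume (12). Run the process confined to $D^+$ from full cooperation, and let $M(t)=\max_x\mathbf E\theta_t(x)$, which is nonincreasing. Confinement only lowers $Q_t$. For the confined process and its semigroup,

$$\mathbf E\theta_{s+\tau+T}=Q_T\,\mathbf E\theta_{s+\tau}+\varepsilon\int_0^TQ_{T-r}(\zeta\,\mathbf E\chi_{s+\tau+r})\,dr .$$

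Lemma 2(ii), Lemma 1 and (12) give

$$M(s+\tau+T)\le M(s)\Big[e^{-\kappa}+\frac\Gamma\kappa(1-e^{-\kappa})+(1+\Gamma)(2\kappa+2)\gamma+o(1)\Big].$$

Since $\kappa=\Gamma+\eta$, the bracket is bounded by a constant below one when $\gamma$ is small. Thus $M(\lambda^2T)\le Ce^{-c\lambda^2}$.

Now freeze cooperators outside $D^+$ instead of defectors. In the genealogical construction, this affects $x\in D$ at time $\lambda^2T$ only if its exploration leaves $D^+$. The expected number of branches that do so is at most $e^{6\varepsilon\lambda^2T}$ times the exit probability of a walk of rate $1+6\varepsilon$. This product is at most $Ce^{6\lambda^3-c\lambda^4}$.

Hence $\mathbf E\theta_t(x)\le Ce^{-c\lambda^2}$ at $t=\lambda^2T$, and by monotonicity at all later times. A cooperator persists for a unit of time with probability at least $e^{-1}$. Therefore

$$\mathbf P(\text{alive})\le CS_0^2H_0e^{-c\lambda^2}\le m_0^{-10},$$

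which proves (11) for $j=0$.

*From one scale to the next.* Let $D$ be a $(j+1)$-square. Divide the $j$-squares in $D^+$ into nine classes according to their indices modulo $3$. Within a class, badness is independent. So more than $72$ of the squares are bad with probability at most

$$9(\ell_j^2m_j^{-10})^9\le Cm_j^{-54}\le m_{j+1}^{-10}.$$

It remains to show that $D$ is good when at most $72$ are bad.

Among the first $\ell_j-1$ concentric shells of $j$-squares around $D$, there are $J=\lfloor\ell_j/100\rfloor$ consecutive shells without a bad square. Let $W$ consist of these shells and everything they enclose. Let $A$ be the union of the bad squares in $W$. Every lattice neighbor of $A$ lies in $W$.

Start $\theta$ from full cooperation at time $0$, with cooperators frozen outside $D^+$. By monotonicity, any $j$-cell over $W$ in which $\theta$ has a cooperator is alive.

Suppose $\theta$ has a cooperator in $D\times[H_{j+1},2H_{j+1}]$. An agent can become a cooperator only next to another one, so we can trace a path of cooperators backward in time. Either this path leaves $W$ before it reaches time $H_j$, or $W$ contains a cooperator throughout $[H_j,H_{j+1}]$.

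In the first case the path crosses the $J$ shells. There is then a self-avoiding chain of $J$ alive cells over good squares, with consecutive cells sharing a face. Distinct cells whose three indices agree modulo $3$ are independent. This case has probability at most

$$18\,\ell_j^2\,n_j\,6^J\,m_j^{-10J/27}\le e^{-m_j},$$

because $J$ is of order $m_j^2$, whereas $\log n_j$ is of order $m_j^{3/2}$.

For the second case, consider the layer $[nH_j,(n+1)H_j]$ with $1\le n<n_j$, and define two events:

- $E_n$: no cell of this layer over a good square in $W$ is alive.
- $E_n'$: the process confined to $A$, started from full cooperation at time $nH_j$, dies out within the layer.

A union bound gives $\mathbf P(E_n)\ge1-9\ell_j^2m_j^{-10}\ge\frac12$. Since $\varepsilon|A|\le72m_j$, Lemma 5 gives $\mathbf P(E'_n)\ge\frac14e^{-360m_j}$.

Both events are decreasing in the up rings and increasing in the down rings. Such events are positively correlated, by the Harris–FKG inequality for Poisson processes [17, Theorem 20.4]. Hence $\mathbf P(E_n\cap E_n')\ge\frac18e^{-360m_j}$.

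On $E_n$, the process $\theta$ vanishes on $W\setminus A$ throughout the layer, so on $A$ it lies below the confined process. On $E_n\cap E'_n$, it therefore vanishes on all of $W$ at the end of the layer. These events are independent for odd $n$. The second case thus has probability at most

$$\exp\big(-\tfrac18\lfloor n_j/2\rfloor e^{-360m_j}\big)\le e^{-m_j}.$$

Since $2e^{-m_j}\le m_{j+1}^{-10}$, the square $D$ is good. This proves (11) and Theorem 1(b). ∎

## 5 Conclusions

Under weak tie-breaking on the square lattice, the average level of herding does not determine whether cooperation survives. An agent who acts strategically with probability $\delta$ exerts the effective pressure $\pi\delta/(\pi+\delta\log(1/\varepsilon))$, which saturates as $\delta$ grows. The two populations identified in [1] are the extreme cases for a given mean, and their thresholds differ asymptotically by the factor $\pi^{-1}\log(1/\varepsilon)$.

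The lattice also changes the form of the transition. In Eq. (2), cooperation appears with a jump to $f=1/3$, and full defection is locally stable whenever $\langle\zeta\rangle<1$. In Theorem 1, the limiting fraction of cooperators falls linearly to zero in $\kappa$ and is reached from any fixed positive initial fraction.

These statements are asymptotic in $\varepsilon$, and the factor between the thresholds grows slowly. We have bounded $\Gamma$ but not evaluated it. We also make no claim about the strong nonlinearities simulated in [1], or about the symmetric tie rule. Within the regime treated here, the message for mechanism design is that a given share of payoff-driven decisions does the least harm when the same few agents make all of them.
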